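\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cd}{(\cdot)}
\newcommand{\sg}{\operatorname{sgn}}
\newcommand{\para}[1]{\vskip .4\baselineskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill$\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{A Pathwise Convergence Proof for Sign-Error\\
Algorithms with Markovian Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof that a sign-error adaptive filter
tracking a Markov chain converges to a randomly switched system.
The question was studied by Hashemi, Yin, and Wang, whose main
theorem asserts a linear limit equation. That assertion is false as
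printed: the true drift is a subgradient of the mean absolute
prediction error, and their drift is its linearization. We prove the
theorem with this one correction, using only two of their four
assumptions, and determine exactly when the linear equation is valid.
The proof averages the absolute error instead of its sign. It needs
one convexity inequality, the ergodic theorem, and the
Arzel\`a--Ascoli theorem. The same inequality handles slow and fast
chains and yields a corrected mean squares error bound.

\vskip 0.1in
\noindent{\bf Key Words.} Sign-error algorithm, Markovian parameter,
switching limit, convexity, tracking error.
\end{abstract}

\section{Introduction}

An adaptive filter with a constant stepsize can follow a parameter
that keeps changing. When the changes are abrupt, as when a
communication channel moves between operating modes, a finite-state
Markov chain is a common model for the parameter. The behavior of the
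filter is then governed by two small numbers, its stepsize $\mu$ and
the transition rate $\e$ of the chain.

Sign-error algorithms keep only the sign of each prediction error.
This makes them cheap to run, but it also makes the update
discontinuous in the estimate. Their analysis goes back to Gersho
\cite{Gersho}, and a weak convergence treatment for constant stepsize
is in \cite{YC}. Switching limits for Markovian parameters were
studied for the least mean squares algorithm in \cite{YK} and for the
sign-regressor algorithm in \cite{YHW}.

The closest work is that of Hashemi, Yin, and Wang \cite{HYW}. Their
main convergence result, Theorem 4.1 there, states that for $\e=\mu$
the interpolated estimates and parameters converge weakly to a pair
$(\theta\cd,\al\cd)$, where $\al\cd$ is a continuous-time Markov chain
and
\begin{equation}\label{lin}
\dot\theta(t)=A(\al(t)-\theta(t)),\qquad \theta(0)=\theta_0 .
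\end{equation}
Their argument starts from a mean squares bound, derived with three
perturbations of a Liapunov function. It continues with truncation,
tightness, a martingale problem, block averaging, and removal of the
truncation.

\emph{That statement cannot be proved as printed.} The sign-error
algorithm moves at bounded speed however large the error is, whereas
\eqref{lin} does not. Section \ref{sec:ex} gives a scalar
counterexample satisfying every hypothesis of \cite{HYW}. The mean
squares bound also fails when $\e=\mu$, for every chain with more than
one state. We therefore prove the theorem with the correct drift
(Theorem \ref{conv}). The mode of convergence is unchanged, no
hypothesis is added, and the linearization and mixing hypotheses are
dropped. Every case in which the printed conclusion is true is
included; see Corollary \ref{cor}.

The simplification comes from averaging the absolute prediction error
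rather than the update. The absolute error is Lipschitz in the
estimate, so it suffices to average it at fixed points, and this is
what the ergodic theorem does. The dependence between estimates and
signals never has to be examined, and none of the steps listed above
is needed.

The ingredients have earlier sources. Estimating the squared distance
through the absolute error is Gersho's idea \cite{Gersho}, and it is
the standard estimate for subgradient methods. Describing a convex
gradient flow by integral inequalities, and passing to the limit in
them, is classical \cite{AGS,Brezis}. Duchi et al.\ \cite{DAJJ} used
Lipschitz losses and delayed iterates to handle mixing data, and we
borrow their delay in Section \ref{sec:MS}. Exponential Liapunov
functions for bounded steps are familiar from \cite{Hajek}.
Differential inclusion limits for constant-stepsize algorithms with
independent data were obtained through tightness in \cite{BHS}. Our
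contribution is the corrected statements and their direct proofs. No
result of the works just cited is used.

Section \ref{sec:for} sets up the model and the basic inequality.
Section \ref{sec:MS} corrects the mean squares bound.
Section \ref{sec:con} proves the main theorem and is independent of
Section \ref{sec:MS}. Section \ref{sec:ex} contains the examples. The
diffusion approximations of \cite[Section 5]{HYW} are not considered.

\section{Problem Formulation}\label{sec:for}

The observations and the estimates are
\begin{equation}\label{alg}
y_n=\ph_n'\al_n+e_n,\qquad
\theta_{n+1}=\theta_n+\mu\ph_n\sg(y_n-\ph_n'\theta_n),\qquad n\ge0,
\end{equation}
where $\ph_n,\al_n\in\rr^r$, $e_n\in\rr$, $\sg(0)=0$, and $\theta_0$
is a fixed vector. Put
\[
\ell_n(x)=|\ph_n'x+e_n|,\qquad G_n(x)=\ph_n\sg(\ph_n'x+e_n),
\]
so that $\theta_{n+1}=\theta_n+\mu G_n(\al_n-\theta_n)$. Write $E_n$
for conditional expectation given $\{(\ph_j,e_j):j<n\}$. In this
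notation the assumptions of \cite{HYW} are as follows.

\begin{itemize}
\item[(A1)] $\{\al_n\}$ is a Markov chain on
$\M=\{a_1,\ldots,a_{m_0}\}\subset\rr^r$ with transition matrix
$I+\e Q$, where $Q=(q_{ij})$ is an irreducible generator. The law of
$\al_0$ does not depend on $\e$.

\item[(A2)] The signals $\{(\ph_n,e_n)\}$ form a bounded stationary
sequence independent of $\{\al_n\}$. We fix $B>0$ with $|\ph_n|\le B$.

\item[(A3)] $E_nG_n(x)=A_nx+\rho_n(x)$, where $EA_n=A$ and
$\rho_n(x)=o(|x|)$ as $x\to0$.

\item[(A4)] $|E_nA_j-A|\le\psi(j-n)$ for $j>n$, where
$\sum_k\psi(k)<\infty$.
\end{itemize}

\begin{rem}{\rm
In \cite{HYW} the conditioning includes the chain, and the matrices
carry the index $i$ of its state. By independence, the conditional
mean of the update at $\theta$ on $\{\al_n=a_i\}$ is
$E_nG_n(a_i-\theta)$, so we omit the index. The main theorem uses only
(A1) and (A2).}
\end{rem}

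Set $q_i=-q_{ii}$ and $q=\max_iq_i$. If $m_0\ge2$, every $q_i$ is
positive. The letters $c$ and $C$ denote positive constants that do
not depend on $\mu$, $\e$, or the time index.

Each $\ell_n$ is convex and $B$-Lipschitz. Since $|w|\ge w\,\sg(u)$
for real $u,w$, with equality when $w=u$, we have the basic inequality
\begin{equation}\label{key}
(z-x)'G_n(x)\le\ell_n(z)-\ell_n(x),\qquad x,z\in\rr^r .
\end{equation}

Birkhoff's ergodic theorem says that the averages of an integrable
stationary sequence converge almost surely, and that the limit is the
mean if the sequence is ergodic. Apply it at rational points $x$ and
use the Lipschitz bound. With probability one,
\begin{equation}\label{erg}
L(x):=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\ell_k(x)
\quad\hbox{exists for all }x\in\rr^r .
\end{equation}
The mean absolute error $L$ is convex and $B$-Lipschitz. For ergodic
signals $L(x)=E|\ph_0'x+e_0|$; in general $L$ may be random. Its
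subdifferential is
\[
\partial L(x)=\{g:(z-x)'g\le L(z)-L(x)\hbox{ for all }z\}.
\]

\section{Mean Squares Error Bounds}\label{sec:MS}

Theorem 3.1 of \cite{HYW} asserts that
$E|\al_n-\theta_n|^2=O(\mu+\e+\e^2/\mu)$ for large $n$. We show that
the jumps in fact contribute a term of order $\min\{1,\e/\mu\}$. For
the upper bound we make explicit two conditions that are used in the
proof in \cite{HYW} but are not listed among its assumptions.

\begin{itemize}
\item[(A5)] $x'Ax>0$ for $x\ne0$, and $\rho_n(x)=o(|x|)$ holds
uniformly in $n$ and in the sample point.
\end{itemize}
Some positivity is necessary, since $\ph_n\equiv0$ is allowed by
(A1)--(A4).

\begin{thm}\label{MSE}
Assume {\rm(A1)} and {\rm(A2)}, and let $\mu$ and $\e$ be sufficiently
small.
\begin{itemize}
\item[\rm(i)] If $m_0\ge2$, then
$E|\al_n-\theta_n|^2\ge c\min\{1,\e/\mu\}$ for all $n\ge1/(q\e)$.
\item[\rm(ii)] If {\rm(A3)--(A5)} hold, then for all $n$,
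\[
E|\al_n-\theta_n|^2\le C\big(e^{-c\mu n}+\mu+\min\{1,\e/\mu\}\big).
\]
\end{itemize}
\end{thm}

\para{Proof.} (i) Let $d$ be the least distance between two states,
let $q_*=\min_iq_i$, and put
$k=\lfloor\min\{d/(4B\mu),1/(2q\e)\}\rfloor\ge1$. Condition on the
chain and the estimates up to time $n-k$. Because $(1-q\e)^k\ge1/2$,
the events ``no jump'' and ``exactly one jump'' in the next $k$ steps
each have probability at least $kq_*\e/2$. At most one state is at
distance less than $d/2$ from $\theta_{n-k}$, so one of these events
forces $|\al_n-\theta_{n-k}|\ge d/2$. Also
$|\theta_n-\theta_{n-k}|\le kB\mu\le d/4$. Hence
$E|\al_n-\theta_n|^2\ge(d/4)^2kq_*\e/2$, which proves (i).

(ii) Choose $\lambda>0$, $\delta\in(0,1]$, and $m\ge1$ such that
$x'Ax\ge4\lambda|x|^2$ for all $x$, $|\rho_n(x)|\le\lambda|x|$ for
$|x|\le\delta$, and $\psi(m)\le\lambda$. Let
\[
f_n(x)=\ell_n(x)-\ell_n(0)=\int_0^1x'G_n(sx)\,ds .
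\]
For $n\ge m$ and $|x|\le\delta$, (A3) and (A4) give
$E_{n-m}f_n(x)\ge\lambda|x|^2$. For $|x|>\delta$, convexity gives
$f_n(x)\ge(|x|/\delta)f_n(\delta x/|x|)$. Thus, with
$b=\lambda\delta$,
\[
E_{n-m}f_n(x)\ge b\min\{|x|^2,|x|\}\quad\hbox{for all }x .
\]
Define $V(x)=\cosh|x|-1$ and $p(x)=\sinh|x|/|x|$, with $p(0)=1$. Then
$\nabla V(x)=p(x)x$ and
$V(x)=\sinh|x|\tanh(|x|/2)\le p(x)\min\{|x|^2,|x|\}$. Therefore
\begin{equation}\label{H}
E_{n-m}H_n(x)\ge0,\qquad\hbox{where }H_n=pf_n-bV .
\end{equation}
Since $|\nabla p(x)|\le p(x)\le\cosh|x|$ and $|f_n(x)|\le B|x|$, both
the Hessian of $V$ and the local Lipschitz constant of $H_n$ at $x$
are bounded by $C\cosh|x|$. Note also that
$\cosh|x+u|\le e^{|u|}\cosh|x|$.

Fix $N>m$ and condition on the whole path of the chain, which does not
alter the law of the signals. Put $z_n=\al_N-\theta_n$ and
$d_n=\al_n-\al_N$. By \eqref{key},
\[
z_n'G_n(z_n+d_n)\ge\ell_n(z_n+d_n)-\ell_n(d_n)\ge f_n(z_n)-2B|d_n| .
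\]
We have $z_{n+1}=z_n-\mu G_n(z_n+d_n)$ and $|z_n-z_{n-m}|\le mB\mu$.
Expanding $V$ and then replacing $H_n(z_n)$ by $H_n(z_{n-m})$ gives
\[
V(z_{n+1})\le(1-b\mu)V(z_n)-\mu H_n(z_{n-m})
+2B\mu|d_n|p(z_n)+C\mu^2(1+V(z_n)).
\]
The vector $z_{n-m}$ depends only on the signals before time $n-m$, so
$H_n(z_{n-m})$ has nonnegative mean by \eqref{H}. As $p/V\to0$ at
infinity and $d_n$ is bounded,
$2B|d_n|p\le(b/3)V+CI_{\{d_n\ne0\}}$. For small $\mu$, the conditional
means $v_n$ of $V(z_n)$ thus satisfy, with $c=b/3$,
\[
v_{n+1}\le(1-c\mu)v_n+C\mu^2+C\mu I_{\{\al_n\ne\al_N\}},
\qquad m\le n<N .
\]
Iterate from $v_m\le C$ and average over the chain. Using
$V(x)\ge|x|^2/2$ and $P(\al_{N-k}\ne\al_N)\le\min\{1,q\e k\}$, we get
\[
E|\al_N-\theta_N|^2\le Ce^{-c\mu N}+C\mu
+C\mu\sum_{k\ge1}(1-c\mu)^{k-1}\min\{1,q\e k\}.
\]
The last term is at most $C\min\{1,\e/\mu\}$. For $N\le m$ the error
is bounded, so (ii) holds there too. \qed

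\begin{rem}{\rm
Under (A1)--(A5) with $m_0\ge2$, the bound of \cite{HYW} is thus valid
when $\e=O(\mu^2)$ or $\mu=O(\e^2)$, and false when
$\mu^2\ll\e\ll\sqrt\mu$. The difficulty lies in equation (19) of that
paper, which treats the spectral gap of $I+\e Q$ as a constant
although it is of order $\e$. The bound is later used, in equation
(42) there, to discard the remainder $\rho_n$. This is how the linear
drift arises.}
\end{rem}

\section{Convergence Properties}\label{sec:con}

For $t\ge0$ let $\theta^\mu(t)=\theta_{\lfloor t/\mu\rfloor}$ and
$\al^\mu(t)=\al_{\lfloor t/\mu\rfloor}$. Solutions of differential
relations are understood to be locally absolutely continuous and to
satisfy the relation for almost every $t$.

\subsection{Switching Limit: $\e=\mu$}

\begin{thm}\label{conv}
Assume {\rm(A1)} and {\rm(A2)}, and let $\e=\mu\to0$. Then
$(\theta^\mu\cd,\al^\mu\cd)$ converges weakly in
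$D([0,\infty):\rr^r\times\M)$ to $(\theta\cd,\al\cd)$. Here $\al\cd$
is a Markov chain with generator $Q$ and the initial law of $\al_0$,
independent of the signals, and $\theta\cd$ is the unique solution of
\begin{equation}\label{ode}
\dot\theta(t)\in\partial L(\al(t)-\theta(t)),\qquad\theta(0)=\theta_0 .
\end{equation}
\end{thm}

If the signals are ergodic and $P(\ph_0'x+e_0=0)=0$ for every $x$,
then $\nabla L(x)=h(x):=EG_0(x)$ by dominated convergence. In that
case \eqref{ode} is the switching ordinary differential equation
$\dot\theta=h(\al-\theta)$, and (A3) gives $h(x)=Ax+o(|x|)$.

We use two lemmas. The first is deterministic. It says that the
estimates converge once the accumulated absolute error of each
\emph{fixed} vector $v$ converges. Write
\[
F^\mu(t,v)=\ell_{\lfloor t/\mu\rfloor}(\al^\mu(t)-v).
\]

\begin{lem}\label{det}
Let $F(t,v)$ be $B$-Lipschitz in $v$, and bounded and right continuous
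in $t$ for each $v$. Suppose that at some sample point, along a
sequence $\mu\to0$,
\begin{equation}\label{avg}
\int_0^tF^\mu(u,v)\,du\to\int_0^tF(u,v)\,du
\quad\hbox{for all }t\ge0,\ v\in\rr^r .
\end{equation}
Then $\theta^\mu\cd$ converges uniformly on bounded intervals to the
unique solution, with $\theta(0)=\theta_0$, of
\begin{equation}\label{vi}
(\theta(t)-v)'\dot\theta(t)\le F(t,v)-F(t,\theta(t))
\quad\hbox{for all }v\in\rr^r .
\end{equation}
\end{lem}

\para{Proof.} Given two solutions $\theta$ and $\eta$, take
$v=\eta(t)$ in the inequality for $\theta$ and $v=\theta(t)$ in that
for $\eta$. Their sum reads $(\theta-\eta)'(\dot\theta-\dot\eta)\le0$,
so $\theta=\eta$.

The polygonal interpolations of the estimates start at $\theta_0$, are
$B$-Lipschitz, and lie within $B\mu$ of $\theta^\mu$. By the
Arzel\`a--Ascoli theorem, each subsequence of $\theta^\mu$ has a
further subsequence converging uniformly on bounded intervals to a
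$B$-Lipschitz function $\theta$. It remains to show that any such
$\theta$ satisfies \eqref{vi}.

Expand the square and apply \eqref{key} with $x=\al_n-\theta_n$ and
$z=\al_n-v$:
\[
|\theta_{n+1}-v|^2-|\theta_n-v|^2
\le2\mu[\ell_n(\al_n-v)-\ell_n(\al_n-\theta_n)]+B^2\mu^2 .
\]
For fixed $v$ and $s<t$, summing over
$\lfloor s/\mu\rfloor\le n<\lfloor t/\mu\rfloor$ gives
\[
|\theta^\mu(t)-v|^2-|\theta^\mu(s)-v|^2
\le2\int_s^t[F^\mu(u,v)-F^\mu(u,\theta^\mu(u))]\,du+O(\mu).
\]
If $w$ is a step function on $[s,t]$, then \eqref{avg} gives
$\int_s^tF^\mu(u,w(u))\,du\to\int_s^tF(u,w(u))\,du$. Since $F^\mu$ and
$F$ are $B$-Lipschitz in $v$, it follows that
\[
\limsup_{\mu\to0}
\Big|\int_s^t[F^\mu(u,\theta^\mu(u))-F(u,\theta(u))]\,du\Big|
\le2B\int_s^t|\theta(u)-w(u)|\,du .
\]
The right side can be made arbitrarily small. Hence
\[
|\theta(t)-v|^2-|\theta(s)-v|^2
\le2\int_s^t[F(u,v)-F(u,\theta(u))]\,du .
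\]
Divide by $2(t-s)$ and let $t\downarrow s$. The integrand is right
continuous, so \eqref{vi} holds wherever $\theta$ is differentiable,
which is almost everywhere. \qed

\medskip
The second lemma is the usual coupling of geometric and exponential
holding times.

\begin{lem}\label{couple}
The chain $\al\cd$ and the chains in {\rm(A1)} can be constructed
together, independently of the signals, so that they visit the same
sequence of states and, for every $k$, $\e$ times the $k$th jump time
of $\{\al_n\}$ tends to the $k$th jump time of $\al\cd$ as $\e\to0$.
\end{lem}

\para{Proof.} There is nothing to prove if $m_0=1$. Otherwise let
$\al\cd$ visit $a_{i_0},a_{i_1},\ldots$ with holding times
$\xi_k/q_{i_k}$, where the $\xi_k$ are independent unit exponentials,
independent of the states visited. Let the discrete chain visit the
same states, staying $\lceil\xi_k/|\log(1-\e q_{i_k})|\rceil$ steps in
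$a_{i_k}$. Given the states, these numbers are independent and
geometric with parameters $\e q_{i_k}$, so the transition matrix is
$I+\e Q$. Multiplied by $\e$, they tend to $\xi_k/q_{i_k}$. \qed

\para{Completion of the Proof of Theorem \ref{conv}.}
Use the chains of Lemma \ref{couple}; by (A2), this preserves the law
of $(\theta^\mu,\al^\mu)$. Almost surely, \eqref{erg} holds and
$\al\cd$ has finitely many jumps in each bounded interval. Fix such a
sample point. By \eqref{erg},
\[
\int_s^t\ell_{\lfloor u/\mu\rfloor}(x)\,du\to(t-s)L(x)
\quad\hbox{for all }s<t\hbox{ and all }x .
\]
Apply this on each interval where $\al\cd$ is constant. Since
$\al^\mu=\al$ on $[0,t]$ outside a set whose length tends to zero, we
obtain \eqref{avg} with $F(t,v)=L(\al(t)-v)$. For this $F$, the
substitution $z=\al(t)-v$ turns \eqref{vi} into \eqref{ode}. By
Lemma \ref{det}, \eqref{ode} has a unique solution $\theta$, and
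$\theta^\mu\to\theta$ uniformly on bounded intervals.

Finally, let $\tau_\mu$ be the piecewise linear time change taking the
jump times of $\al$ to those of $\al^\mu$. Then
$\al^\mu\circ\tau_\mu=\al$, while $\tau_\mu(t)\to t$ and
$\theta^\mu(\tau_\mu(t))\to\theta(t)$ uniformly on bounded intervals.
So the pair converges in the Skorohod topology almost surely, and
hence weakly. \qed

\medskip
We next identify the cases in which the linear equation is the limit.

\begin{cor}\label{cor}
Assume {\rm(A1)--(A4)} and $\e=\mu$. Let $\eta\cd$ solve \eqref{lin},
and put $x(t)=\al(t)-\eta(t)$. Then $(\theta^\mu,\al^\mu)$ converges
weakly to $(\eta,\al)$ if and only if, almost surely,
$Ax(t)\in\partial L(x(t))$ for almost every $t$. This holds, in
particular, if all the remainders $\rho_n$ vanish on a nonrandom set
$S$ that almost surely contains the path $x\cd$.
\end{cor}

\para{Proof.} As $\eta$ is a measurable function of the path $\al$,
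the pairs $(\theta,\al)$ and $(\eta,\al)$ have the same law exactly
when $\theta=\eta$ almost surely. The first assertion now follows from
uniqueness in \eqref{ode}.

For $x\in S$, $z\in\rr^r$, and $j>n$, \eqref{key} and (A3) give
$(z-x)'(E_nA_j)x\le E_n[\ell_j(z)-\ell_j(x)]$. Average over $j$. By
(A4), \eqref{erg}, and bounded convergence,
$(z-x)'Ax\le E_n[L(z)-L(x)]$. The right side tends almost surely to
$L(z)-L(x)$ as $n\to\infty$, by martingale convergence. Taking $x$ and
$z$ in countable dense sets and using continuity, we conclude that
almost surely $Ax\in\partial L(x)$ for all $x\in S$. \qed

\subsection{Slowly-Varying Markov Chain: $\e\ll\mu$}

On this time scale the filter sees only the initial state.

\begin{thm}\label{slow}
Assume {\rm(A1)} and {\rm(A2)}, and let $\mu\to0$ and $\e/\mu\to0$.
Then $\theta^\mu\cd$ converges weakly to the unique solution of
$\dot\theta\in\partial L(\al_0-\theta)$, $\theta(0)=\theta_0$.
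\end{thm}

\para{Proof.} With the chains of Lemma \ref{couple}, the first jump
time of $\al^\mu$ tends to infinity almost surely. So \eqref{erg}
gives \eqref{avg} with $F(t,v)=L(\al_0-v)$, and Lemma \ref{det}
applies. \qed

\subsection{Fast-Varying Markov Chain: $\mu\ll\e$}

Here the absolute error is also averaged over the stationary
distribution $\nu$ of $Q$. Put $\bar F(v)=\sum_i\nu_iL(a_i-v)$.

\begin{thm}\label{fast}
Assume {\rm(A1)} and {\rm(A2)}, and let $\e\to0$ and $\mu/\e\to0$.
Then $\theta^\mu\cd$ converges weakly to the unique solution of
$-\dot\theta\in\partial\bar F(\theta)$, $\theta(0)=\theta_0$.
\end{thm}

\para{Proof.} The matrix $(I+\e Q)^{\lceil1/\e\rceil}$ preserves $\nu$
and tends to $e^Q$, whose entries are positive. For small $\e$ it
therefore contracts total variation distance by a fixed factor less
than one. Consequently $\chi_n^i=I_{\{\al_n=a_i\}}-\nu_i$ satisfies
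$|E\chi_n^i\chi_{n+k}^i|\le Ce^{-c\e k}$. The signals are bounded and
independent of the chain, so for fixed $t$ and $v$,
\[
E\Big|\mu\sum_{n<t/\mu}\ell_n(a_i-v)\chi_n^i\Big|^2=O(\mu/\e).
\]
Together with \eqref{erg}, this gives \eqref{avg} in probability, with
$F=\bar F$. Every sequence $\mu\to0$ has a subsequence along which,
almost surely, \eqref{avg} holds for all rational $(t,v)$, and then
for all $(t,v)$ by equicontinuity. Lemma \ref{det} applies along this
subsequence, and its limit does not depend on the subsequence. \qed

\section{Examples}\label{sec:ex}

Let $r=1$, $\ph_n\equiv1$, and $\theta_0=0$, and let the $e_n$ be
independent and uniform on $[-1,1]$. Take an independent chain on
$\M=\{-a,a\}$ with $q_{12}=q_{21}=1$ and uniform initial law. Then
\[
E_nG_n(x)=\nabla L(x)=\max\{-1,\min\{x,1\}\},
\]
so (A1)--(A5) hold with $A_n=A=1$.

\para{A nonlinear limit.} Let $a=2$ and $\e=\mu$. Each step of
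\eqref{alg} has length at most $\mu$, so $|\theta^\mu(1)|\le1$. Any
continuous weak limit must obey the same bound. With probability
$e^{-1}$, however, $\al\cd$ has no jump in $[0,1]$, and then the
solution $\eta$ of \eqref{lin} has $|\eta(1)|=2(1-e^{-1})>1$. This
disproves \cite[Theorem 4.1]{HYW} as printed. On the same event,
\eqref{ode} gives $\theta(t)=t\,\sg(\al(0))$ for $0\le t\le1$.

\para{A linear limit.} Let $a=1/2$ and $\e=\mu$. The solution of
\eqref{lin} stays in $[-1/2,1/2]$, so its error stays in $S=[-1,1]$,
where $\rho_n=0$. By Corollary \ref{cor}, the limit is \eqref{lin}.

\para{A slow chain.} Let $a=1/2$ and $\e=\mu^2$. Theorem \ref{slow}
gives the random limit $\theta(t)=\al_0(1-e^{-t})$. The equation in
\cite[Theorem 4.5]{HYW}, which averages over the initial law, gives
$\theta\equiv0$. In this example it describes only the mean of the
limit.

\end{document}
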